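# A short proof of the dimension-free rate in projection-pursuit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Chen (1991) states that a sum of at most $d$ smooth ridge functions is estimated at the univariate rate $n^{-2p/(2p+1)}$ by least-squares splines whose directions minimize the final prediction error. We prove it by a dimension count and a moment bound for a single quadratic form. No design matrix has to be well conditioned, or even of full rank. The assumptions on the design density and on the angles between directions disappear, and the number of error moments no longer depends on $d$. Like the original proof, ours takes the fitting region to contain the ball on which the loss is measured. The region printed in the original does not always contain that ball, and we show by example that it has to be corrected.

*AMS subject classifications.* Primary 62G08; secondary 62G20.
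*Key words and phrases.* Projection pursuit, polynomial splines, final prediction error, norming sets.

## 1. Introduction

A regression function of $d$ variables with smoothness $p$ cannot in general be estimated with squared error of smaller order than $n^{-2p/(2p+d)}$ [Stone (1982)]. Faster rates require structure. For additive functions, Stone (1985) obtained the univariate rate $n^{-2p/(2p+1)}$.

This paper concerns the projection-pursuit model of Friedman and Stuetzle (1981) with a bounded number of terms. We observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of $(X,Y)\in R^d\times R$, where

$$m_0(x)=E(Y\mid X=x)=\mu_0+\sum_{k=1}^{K_0}\theta_k(\beta_k^Tx),\qquad 1\le K_0\le d. \tag{1}$$

The number $K_0$, the unit vectors $\beta_k$ and the functions $\theta_k$ are unknown. Chen (1991) fits additive splines along every admissible list of directions and selects a list by the final prediction error (FPE). His Theorem 1 gives this estimator the univariate rate, with no logarithmic factor.

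Chen's argument first bounds the eigenvalues of the spline Gram matrices uniformly in the directions, using an inequality of Stone, B-spline stability and empirical process theory. It then expands the residual sum of squares into five terms and compares them with the loss. Uniformity over directions rests on the assertion, in the proof of his Lemma 5, that only polynomially many projection matrices occur. For splines of positive degree, however, these matrices generally form a continuum.

Later work treats other estimators. Györfi, Kohler, Krzyżak and Walk (2002, Chapter 22) obtain the projection-pursuit rate up to a logarithmic factor by covering arguments. Horowitz and Mammen (2007), Baraud and Birgé (2014) and Kuchibhotla and Patra (2022) study related composite and index models by penalization, model selection and least squares over smoothness classes. We know of no other proof for Chen's estimator, whose spline coefficients are unrestricted.

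Our proof has two steps. The FPE multiplier is always $1+O(N/n)$, where $N$ is the number of knot intervals. The usual basic inequality of least squares [see van de Geer (2000)] therefore reduces the theorem to one bound on the projected noise. That bound holds because polynomially many of the projection matrices *dominate* all the others, which follows from Cramer's rule and a count of monomials. Neither the Gram matrix analysis nor the five-term expansion is needed, and no entropy or chaining argument replaces them. Apart from Markov's inequality, the only probabilistic tool is the moment inequality of Whittle (1960), which Chen also uses.

The domination argument adapts a known device. Choosing points of maximal determinant goes back to Fekete and Auerbach. Combining high powers with a dimension count appears in Barvinok (2001) and in Bloom, Bos, Calvi and Levenberg (2012). Closest to our use are Altschuler and Parrilo (2021) and Zhang and Kileel (2025), who replace nets by such norming sets in union bounds. What we add is the application to least-squares projections of arbitrary rank and conditioning.

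Sections 2 and 3 give the estimator and the theorem. Section 4 contains the domination lemma. The theorem is proved in Section 5 from two further lemmas, whose proofs are in Section 6. Section 7, which is not used in the proof, examines the fitting region printed in Chen (1991).

## 2. Estimation scheme

Let $C$ be the closed unit ball of $R^d$. Write $p=q+l$, with $q\ge0$ an integer and $0<l\le1$. The splines of degree $q$ on $N$ equal subintervals of $[-1,1]$ form the space $S_q$ spanned by the $N+q$ functions

$$1,\ u,\ \dots,\ u^q,\qquad (u-t_\nu)^q1\{u\ge t_\nu\},\quad t_\nu=-1+2\nu/N,\quad 1\le\nu<N. \tag{2}$$

A *list* is a sequence $A=(\alpha_1,\dots,\alpha_k)$ of unit vectors with $1\le k\le d$. Put

$$\mathbf B_A=\Big\{\sum_{j=1}^k s_j(\alpha_j^Tx):s_j\in S_q\Big\},\qquad Q(A)=\{x:\max_j|\alpha_j^Tx|\le1\}\supset C.$$

Centering the $s_j$ and adding an intercept, as Chen does, gives the same space.

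We identify a function with its vector of values at $x_1,\dots,x_n$, and write $|\cdot|$ for the Euclidean norm. For $V\subset R^d$, let $I_V$ be the diagonal matrix with entries $1_V(x_i)$, and put $\|v\|_V=|I_Vv|$. Let $n_C=\operatorname{tr}I_C$, $y=(y_1,\dots,y_n)^T$ and $\varepsilon=(e_1,\dots,e_n)^T=y-m_0$.

Fix a collection $\mathscr A$ of lists and, for each $A\in\mathscr A$, a nonrandom Borel *fitting region* $W(A)\subset Q(A)$. The estimator is computed as follows.

1. Let $\hat m_A$ be any solution of
$$\min_{s\in\mathbf B_A}\|y-s\|^2_{W(A)}, \tag{3}$$
and let $P_A$ be the orthogonal projection of $R^n$ onto $I_{W(A)}\mathbf B_A$.

2. Put $\hat m_n=\hat m_{\hat A}$, where $\hat A$ minimizes over $\mathscr A$ the criterion
$$\mathrm{FPE}(A)=\frac{n_C+\operatorname{tr}(P_AI_C)}{n_C-\operatorname{tr}(P_AI_C)}\cdot\frac{\|y-\hat m_A\|_C^2}{n_C}.$$

Chen takes $\mathscr A=\mathscr A_M=\{A:\operatorname{ang}(A)\ge M\}$ for some $M>0$. Here $\operatorname{ang}(A)$ is the smallest angle between a member of $A$ and the span of the others, and is $\pi/2$ when $k=1$.

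**Remark 1 (the fitting region).** Chen's scheme is designed to fit on a region larger than $C$ and to assess the fit on $C$; see his Remark 2. His decomposition (7) of the residual sum of squares presupposes that the region contains $C$. The region he prints is

$$U(A)=\Big\{x\in U:\sum_j(\alpha_j^Tx)^2\le1\Big\}, \tag{4}$$

where $U\supset C$ is open. Taking $x=\alpha_j$ shows that it contains $C$ only when $A$ is orthonormal. Replacing the sum by a maximum gives $W(A)=U\cap Q(A)$, which always contains $C$.

Theorem 1 covers this correction and every other choice of regions containing $C$. It needs the inclusion only at the true list, so it also covers (4) unchanged when the true directions are orthonormal, in particular when $K_0=1$. For oblique directions, the statement with (4) is false (Proposition 1), although it holds under additional assumptions (Proposition 2).

## 3. Main result

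Let $c_1,c_2,c_3$ be positive constants, and let $A_0=(\beta_1,\dots,\beta_{K_0})$.

**Condition 1.** $\Pr(X\in C)\ge c_1$.

**Condition 2.** Model (1) holds, and $|\theta_k^{(q)}(u)-\theta_k^{(q)}(u')|\le c_2|u-u'|^l$ for all $k,u,u'$.

**Condition 3.** $\sup_xE\big(|Y-m_0(x)|^{8p+4}\mid X=x\big)\le c_3$.

**Condition 4.** $A_0\in\mathscr A$.

We write $a_n\approx b_n$ when $a_n/b_n$ stays between two positive constants.

**Theorem 1.** *Let $p>0$ and $N\approx n^{1/(2p+1)}$. There is a constant $c$ such that*

$$\lim_{n\to\infty}\ \sup\ \Pr\Big(n^{-1}\sum_{i=1}^n[\hat m_n(x_i)-m_0(x_i)]^21_C(x_i)\ge c\,n^{-2p/(2p+1)}\Big)=0,$$

*where the supremum is over all distributions of $(X,Y)$ that satisfy Conditions 1–4 and have $C\subset W(A_0)$.*

**Remark 2.** Chen's hypotheses imply Conditions 1–4. In addition to Conditions 2 and 4, he assumes:

- a density of $X$ bounded away from zero and infinity on a compact set $U_1$ with $C\subset U_1\subset U$;
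- $p>1/2$, bounded $\theta_k$, and $\operatorname{ang}(A_0)\ge M_0>0$;
- a conditional variance bounded away from zero;
- bounded conditional error moments of order $4\tau$, where $\tau>(2d+5)(2p+1)/(2\gamma-1)$ and $1/2<\gamma<1$.

Condition 3 corresponds to $\tau=2p+1$, whatever the dimension.

**Remark 3.** If the minimum of FPE is not attained, any $\hat A$ within $1/n$ of the infimum will do. The proof also applies without change to the GCV and Rice criteria of Chen's Remark 3, since it uses only that the multiplier lies between $1$ and $1+O(N/n)$.

## 4. Structure of the projection matrices

This section is deterministic. Fix $x_1,\dots,x_n$, the function $m_0$ and a set $V\subset R^d$. For each list $A$, let $\Pi_A$ be the orthogonal projection of $R^n$ onto

$$I_V\big(\mathbf B_A+\operatorname{span}\{m_0\}\big).$$

Its rank is at most $D=d(N+q)+1$. We include $m_0$ so that $I_V(s-m_0)$ lies in the range of $\Pi_A$ for every $s\in\mathbf B_A$.

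**Lemma 1.** *Let $N\le n$ and let $b$ be a positive integer. There is a set $\mathscr N$ of at most $Kn^{3d^2+1}$ lists, with $K$ depending only on $b,d,q$, such that for every list $A$ and every $n\times n$ matrix $H$,*

$$|\operatorname{tr}(\Pi_AH)|^b\le2\sum_{A'\in\mathscr N}|\operatorname{tr}(\Pi_{A'}H)|^b.$$

The point is that the exponent of $n$ does not depend on $b$.

**Proof.** Regard $f_A(H)=[\operatorname{tr}(\Pi_AH)]^b$ as a polynomial in the entries of $H$. The $f_A$ form a bounded subset of a finite-dimensional space. Let $r$ be the dimension of their span; we may assume $r\ge1$. Choose $f_{A_1},\dots,f_{A_r}$ whose absolute determinant, in a fixed basis of the span, is at least half its supremum over all such choices. By Cramer's rule, every $f_A$ equals $\sum_ja_jf_{A_j}$ with all $|a_j|\le2$. So we may take $\mathscr N=\{A_1,\dots,A_r\}$, and it remains to bound $r$.

Repeating a direction does not change $\mathbf B_A$, so assume that all lists have length $d$. Sort them into classes according to the signs of all the numbers $\alpha_j^Tx_i-t_\nu$. The largest number $F(L,d)$ of sign patterns of $L$ affine functions on $R^d$ is at most $(2L+1)^d$. Indeed, a new hyperplane splits only the sign classes that it meets, each into at most three, so $F(L,d)\le F(L-1,d)+2F(L-1,d-1)$. There are therefore at most $(2nN+1)^{d^2}$ classes of lists.

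Let $G=G(A)$ be the $n\times D$ matrix whose columns are $m_0$ and the functions (2) of each $\alpha_j^Tx$, all multiplied by $I_V$. Within one class, its entries are polynomials of degree at most $q$ in the $d^2$ coordinates of $A$. Whatever the rank of $G$, its singular value decomposition gives

$$\Pi_A=\lim_{\lambda\downarrow0}G(G^TG+\lambda I)^{-1}G^T=\lim_{\lambda\downarrow0}\frac{\Gamma(A,\lambda)}{\det(G^TG+\lambda I)},$$

where $\Gamma(A,\lambda)=G\operatorname{adj}(G^TG+\lambda I)\,G^T$. The entries of $\Gamma$ are polynomials in $(A,\lambda)$ of degree at most $(2q+1)D$.

Expand $[\operatorname{tr}(\Gamma(A,\lambda)H)]^b$ in monomials of $(A,\lambda)$. There are at most $[b(2q+1)D+1]^{d^2+1}$ coefficients, each a polynomial in $H$. Their span is closed under scalar multiples and limits, so it contains $f_A$ for every $A$ in the class. Summing over the classes,

$$r\le(2nN+1)^{d^2}\,[b(2q+1)D+1]^{d^2+1}\le Kn^{3d^2+1}.\qquad\square$$

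## 5. Proof of Theorem 1

From now on $N\approx n^{1/(2p+1)}$, so that $D\approx N\approx nN^{-2p}$. The constants in $\lesssim$ and $O(\cdot)$ are nonrandom and depend neither on $n$ nor on the distribution. "With high probability" means with probability tending to one, uniformly over the distributions considered.

With $\Pi_A$ formed from the set $V$, put

$$Z_V=\sup_A|\Pi_A\varepsilon|.$$

We take the probability space to be complete, so that this supremum of jointly Borel functions is measurable. The following two lemmas are proved in Section 6.

**Lemma 2.** *Under Condition 3, $Z_V^2\lesssim N$ with high probability, uniformly in the nonrandom Borel set $V$.*

**Lemma 3.** *Under Condition 2, some $s_0\in\mathbf B_{A_0}$ satisfies $|s_0-m_0|\lesssim N^{-p}$ on $Q(A_0)$.*

**Proof of Theorem 1.** Put $W=W(A_0)$, $g=\hat m_{A_0}-m_0$ and $h=\hat m_n-m_0$. By Chebyshev's inequality and Lemma 2, with high probability

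$$n_C\ge c_1n/2,\qquad|\varepsilon|^2\lesssim n,\qquad Z_C^2+Z_W^2\lesssim N.$$

We work on this event.

First consider the fit along the true directions. We have $I_Wg=(P_{A_0}-I_W)m_0+P_{A_0}\varepsilon$. The norm of the first term is the distance from $I_Wm_0$ to $I_W\mathbf B_{A_0}$, and the norm of the second is at most $Z_W$. By Lemma 3,

$$\|g\|_W\le\|s_0-m_0\|_W+Z_W\lesssim\sqrt N. \tag{5}$$

Since $C\subset W$, it follows that

$$\|g\|_C\lesssim\sqrt N. \tag{6}$$

Next consider the selected fit. The diagonal of $P_A$ is nonnegative, so $0\le\operatorname{tr}(P_AI_C)\le\operatorname{tr}P_A\le D$. For large $n$, every FPE multiplier therefore lies in $[1,\,1+4D/n_C]$. From $\mathrm{FPE}(\hat A)\le\mathrm{FPE}(A_0)$ and $\|\varepsilon-g\|_C^2\lesssim n$, we get

$$\|\varepsilon-h\|_C^2\le(1+4D/n_C)\|\varepsilon-g\|_C^2\le\|\varepsilon-g\|_C^2+O(N).$$

With $V=C$, the vector $I_Ch$ lies in the range of $\Pi_{\hat A}$. Hence $|\varepsilon^TI_Ch|\le Z_C\|h\|_C$, and likewise $|\varepsilon^TI_Cg|\le Z_C\|g\|_C$. Expanding the squares gives

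$$(\|h\|_C-Z_C)^2\le(\|g\|_C+Z_C)^2+O(N).$$

By (6), $n^{-1}\|h\|_C^2\lesssim N/n\approx n^{-2p/(2p+1)}$. $\square$

## 6. Proofs of Lemmas 2 and 3

We use the following case of Whittle (1960, Theorem 2). If $\xi$ has independent centered coordinates bounded in absolute value by $t$, $B$ is a fixed symmetric matrix and $b\ge2$, then

$$E\big|\xi^TB\xi-E\xi^TB\xi\big|^b\le K_b\,t^{2b}(\operatorname{tr}B^2)^{b/2}, \tag{7}$$

where $K_b$ depends only on $b$.

**Proof of Lemma 2.** Condition on $x_1,\dots,x_n$; none of the bounds below depends on them. The $e_i$ are then independent and centered, with variances at most $\sigma^2=c_3^{1/(4p+2)}$. Put $T=N^{2p/(8p+1)}$ and write $\varepsilon=\xi+\eta$, where

$$\xi_i=e_i1\{|e_i|\le T\}-E\big[e_i1\{|e_i|\le T\}\big].$$

By Condition 3,

$$E|\eta|^2\le\sum_iE\big[e_i^21\{|e_i|>T\}\big]\le c_3nT^{-8p-2}\lesssim N/T.$$

Thus $|\eta|^2\le N$ with high probability.

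Let $H=\xi\xi^T-E\xi\xi^T$. The matrix $E\xi\xi^T$ is diagonal with entries at most $\sigma^2$, so for every $A$,

$$|\Pi_A\xi|^2\le\sigma^2D+\operatorname{tr}(\Pi_AH).$$

Apply Lemma 1, Markov's inequality, and (7) with $t=2T$ and $\operatorname{tr}\Pi_A^2\le D$. For each fixed integer $b\ge2$,

$$\Pr\Big(\sup_A|\operatorname{tr}(\Pi_AH)|>D\Big)\le\frac2{D^b}\sum_{A\in\mathscr N}E|\operatorname{tr}(\Pi_AH)|^b\lesssim n^{3d^2+1}\Big(\frac{T^2}{\sqrt N}\Big)^b.$$

Since $T^2/\sqrt N=N^{-1/(16p+2)}$, the right side tends to zero if $b$ is large enough. Therefore $Z_V\le\sqrt{(\sigma^2+1)D}+\sqrt N$ with high probability. $\square$

**Proof of Lemma 3.** This is the classical spline approximation bound [de Boor (2001), Chapter XII], and we recall its proof. Let $\delta=2/N$, and let dist denote uniform distance on $[-1,1]$.

The B-splines of degree $j\ge1$ are nonnegative, sum to one and have supports of length at most $(j+1)\delta$. Weighting each by a value of a Lipschitz function $f$ on its support shows that $\operatorname{dist}(f,S_j)\le(j+1)\delta\|f'\|_\infty$. Apply this to $f-s$ with $s\in S_j$. As $s'$ ranges over $S_{j-1}$, we obtain

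$$\operatorname{dist}(f,S_j)\le(j+1)\,\delta\operatorname{dist}(f',S_{j-1}).$$

Condition 2 gives $\operatorname{dist}(\theta_k^{(q)},S_0)\le c_2\delta^l$, and so $\operatorname{dist}(\theta_k,S_q)\le(q+1)!\,c_2\delta^p$. Now sum over $k$. $\square$

The proof of Theorem 1 is complete.

## 7. The printed fitting region

In this section $W(A)$ is the region $U(A)$ of (4). We first show that the correction in Remark 1 is necessary: no rule for choosing $A$, or for choosing among the solutions of (3), rescues the printed statement.

**Proposition 1.** *Let $d=2$, $p=1$, $N\approx n^{1/3}$, $U=R^2$ and $0<M\le\pi/3$. There is a distribution satisfying all of Chen's hypotheses such that, for every $c$, with probability tending to one, every solution of (3) for every $A\in\mathscr A_M$ has $\|\hat m_A-m_0\|_C^2>cN$.*

**Proof.** Take $\beta_1^T\beta_2=1/2$ and use the coordinates $z_k=\beta_k^Tx$, in which $|x|^2=z_1^2+\frac43(z_2-z_1/2)^2$. Let

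$$U_1=\{|x|\le1.01\},\qquad J=\{0.98\le z_1\le0.99,\ |z_2|\le0.1\}.$$

Points of $J$ have $|z|^2\le0.9901$. Points of $U_1$ with $z_1\ge0.98$ have $z_2>0.2$, and hence $|z|^2>1.0004$. So for all $A$ near $A_0$,

$$J\subset U(A),\qquad z_1<0.98\ \text{ on }U_1\cap U(A). \tag{8}$$

Let the law of $X$ be an equal mixture of the uniform law on $U_1$ and the law on $J$ with density proportional to $(0.99-z_1)^5$. Let $m_0=z_1^3+z_2^3$, with each cubic extended as a constant outside $[-2,2]$. Let the errors be $\pm10$ with equal probabilities, independently of $X$. Chen's hypotheses hold, and any prescribed bounds on the $\theta_k$ can be met by rescaling $Y$.

With probability tending to one, both of the following hold.

(a) Every disc of radius $1/N$ in $C$ contains $\gtrsim n/N^2\approx N$ observations. This follows from the binomial Chernoff bound on a grid of mesh $1/(2N)$.

(b) The observation $(x_*,y_*)$ in $J$ with largest $z_1$ has $z_1>0.985$ and leads all others in $J$ by at least $N^{-2/3}$. Indeed, the two smallest values of $n^{1/6}(0.99-z_1)$ in $J$ converge in law to two distinct points of a Poisson process, and $n^{-1/6}\approx N^{-1/2}$.

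Suppose that (a) and (b) hold and that some solution $s=\hat m_A$ has $\|s-m_0\|_C^2\le cN$. We derive a contradiction for large $n$. Constants may now depend on $c$ and $M$.

*The directions are nearly correct.* If $A$ has one member, adjoin a perpendicular direction for this step. Since $q=0$, the function $s$ is constant on the parallelogram cells cut out by the knots. Each cell has diameter $O(1/N)$ and contains an open disc of radius $1/N$. By (a) and the Lipschitz continuity of $m_0$,

$$\int_{|x|\le1/2}(s-m_0)^2\,dx\lesssim n^{-1}\|s-m_0\|_C^2+N^{-2}\lesssim N^{-2}.$$

Take $v_j\perp\alpha_j$ of length $1/8$, and put $\Delta f(x)=f(x+v_1+v_2)-f(x+v_1)-f(x+v_2)+f(x)$. Then $\Delta s=0$, so $\Delta m_0$ has $L^2$ norm $O(1/N)$ on $\{|x|\le1/4\}$. There $\Delta m_0$ is affine, with gradient $6\sum_k(\beta_k^Tv_1)(\beta_k^Tv_2)\beta_k$. Hence

$$(\beta_k^Tv_1)(\beta_k^Tv_2)=O(1/N),\qquad k=1,2.$$

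Since $\operatorname{ang}(A)\ge M$, one factor in each product is bounded away from zero. Each $\beta_k$ is therefore within $O(1/N)$ of some $\pm\alpha_j$. This excludes a perpendicular pair, so $A$ had two members. After reordering and changing signs, $\alpha_k=\beta_k+O(1/N)$.

*The fit interpolates a noisy observation.* By (8) and (b), $x_*$ is the only observation of $U(A)$ in its knot strip for $\alpha_1$. The indicator of that strip belongs to $\mathbf B_A$, so (3) forces $s(x_*)=y_*$. As $|m_0|\le1$ on $J$, we have $|s(x_*)|\ge9$.

Write $s$ in the coordinates $(\alpha_1^Tx,\alpha_2^Tx)$, and let $(u_1,u_2)$ be those of $x_*$. By additivity,

$$s(u_1,u_2)=s(u_1,\tfrac12+t)+s(t,u_2)-s(t,\tfrac12+t).$$

For $0\le t\le0.01$, the three points on the right have $|x|^2<0.99$, so their cells lie in $C$. On one of these cells $|s|\ge3$, and hence $|s-m_0|\ge1$. Letting $t$ run through the multiples of $2/N$ gives $\gtrsim N$ distinct such cells. By (a), $\|s-m_0\|_C^2\gtrsim N^2$, a contradiction. $\square$

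The region (4) can be kept if the design fills it and $K_0$ is not too large.

**Proposition 2.** *With the regions (4), Theorem 1 remains true if the requirement $C\subset W(A_0)$ is replaced by the following: $\operatorname{ang}(A_0)\ge M_0>0$; $K_0<4p+1$; and the ball $\{|x|\le1+\sqrt d/\sin M_0\}$ lies in $U$, with the density of $X$ between two fixed positive constants on it.*

**Proof.** Let $W=U(A_0)$ and $k=K_0$; we may assume $k\ge2$. The inclusion was used only to pass from (5) to (6). It suffices to show that, with high probability,

$$\|s\|_C\lesssim\|s\|_W\quad\text{for all }s\in\mathbf B_{A_0}, \tag{9}$$

since (6) then follows from (5) and Lemma 3 on taking $s=\hat m_{A_0}-s_0$.

Let $\zeta$ be uniform on the unit ball of $R^k$. Its coordinates have density proportional to $w(t)=(1-t^2)^{(k-1)/2}$. Write $s=\mu+\sum_js_j(\beta_j^Tx)$ with $Es_j(\zeta_j)=0$, and put $|s|_*^2=\mu^2+\sum_jEs_j(\zeta_j)^2$. We claim that

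$$E[s^21_C(X)]\lesssim|s|_*^2\lesssim E[s^21_W(X)],\qquad\sup_{Q(A_0)}s^2\lesssim N^{(k+1)/2}|s|_*^2. \tag{10}$$

The first bound holds because $\beta_j^TX$, on the event $X\in C$, has density $\lesssim(1-t^2)^{(d-1)/2}\le w(t)$. The third follows from equivalence of norms for polynomials of degree $q$, because $w\gtrsim N^{-(k-1)/2}$ on the middle half of every knot interval.

For the second we adapt an operator calculation of Carlen, Carvalho and Loss (2003). The self-adjoint operator $f\mapsto E[f(\zeta_2)\mid\zeta_1=t]$ on $L^2(w)$ annihilates odd powers. It maps $t^{2j}$ to $(1-t^2)^jE\omega^{2j}$, where $\omega$ is a coordinate of a uniform point in the unit ball of $R^{k-1}$. The orthogonal polynomials are therefore its eigenfunctions, and its norm on centered functions is $E\omega^2=1/(k+1)$. It follows that

$$E\Big[\mu+\sum_js_j(\zeta_j)\Big]^2\ge\frac2{k+1}|s|_*^2.$$

The basis of $\operatorname{span}(A_0)$ dual to $A_0$ has vectors of length at most $1/\sin M_0$. So the ball in the statement contains every $x$ with $\sum_j(\beta_j^Tx)^2\le1$ whose component orthogonal to $\operatorname{span}(A_0)$ has length at most one. Integrating over these $x$ gives the second bound.

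Finally we use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite matrices of order at most $D$ and norm at most $L$. If $ES\succeq uI$, then $S\succeq uI/2$ except with probability at most $De^{-u/(8L)}$. If $ES\preceq uI$, then $S\preceq2uI$ except with probability at most $De^{-u/(3L)}$.

Apply this to the Gram matrices of $\|\cdot\|_W$ and $\|\cdot\|_C$ in a basis orthonormal for $|\cdot|_*$. By (10) we may take $u\approx n$ and $L\approx N^{(k+1)/2}$. Since $k<4p+1$, the ratio $u/L$ grows like a positive power of $n$, and (9) follows. $\square$

**Remark 4.** Suppose $X$ is uniform on the ball of Proposition 2 and $K_0\ge4p+1$. The part of $U(A_0)$ where $\beta_1^Tx\ge1-2/N$ has probability $O(N^{-(K_0+1)/2})=O(1/n)$, so it contains no observation with probability bounded away from zero. The solution of (3) is then not unique, whereas Chen's definition of the estimator presupposes uniqueness.
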